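# Det-Atomo: Near-optimal Atomic Sparsification via Determinantal Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unbiased sparsification lowers the cost of communicating a gradient at the price of added variance. The Atomo method of Wang et al. minimizes this variance among schemes that keep the atoms of a decomposition independently. We present Det-Atomo, which samples atoms from a determinantal distribution and projects a corrected gradient onto their span. Its variance is at most the value of an explicit semidefinite program. This value never exceeds Atomo's variance, is strictly smaller whenever Atomo randomizes an atom that is not orthogonal to the rest, and can be smaller by an arbitrary factor. We also prove lower bounds for every decomposition. The value is minimax optimal within a factor $\pi/2$ among schemes whose sampling ignores signs. Against all unbiased schemes, it is locally minimax optimal up to a logarithmic factor in the budget. For vector-valued coefficients it is exactly minimax optimal.

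## 1 Introduction

Workers in distributed training often replace a gradient $g$ by a sparse random vector with mean $g$. Convergence guarantees then depend on the variance of that vector, so one wants the least variance for a given sparsity.

Wang et al. [1] posed this problem for an arbitrary atomic decomposition $g=\sum_{i=1}^n\lambda_ia_i$. Their method, Atomo, keeps atom $i$ with probability $p_i$, independently of the others, and rescales it by $1/p_i$. Their main theorem [1, Theorem 5] identifies the best probabilities with $\sum_ip_i=s$. The resulting variance does not depend on the angles between the atoms. A decomposition with nearly parallel atoms is therefore charged as much as an orthonormal one, although each atom could stand in for the others.

**Our Contributions.** We give a scheme that uses these angles. Its variance is at most the value $v(s)$ of a semidefinite program determined by the Gram matrix and the magnitudes $|\lambda_i|$. For every decomposition we prove the following.

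- The value $v(s)$ is at most Atomo's optimal variance. The inequality is strict unless every atom that Atomo randomizes is orthogonal to all the others. Variance $v(s)$ is also attainable with at most $\lceil s\rceil+1$ atoms on every draw.
- Any scheme that samples atoms without looking at the signs of the $\lambda_i$ has variance at least $\frac2\pi v(s)$ for some signs. The constant is sharp.
- Any unbiased scheme whatsoever has variance at least $v(13s\ln(6n/s))$ for some signs, when $s\ge1$. Up to a factor 4, this bound also holds in a neighborhood of each input, with the signs fixed. The logarithm is necessary.
- For sums of rank-one matrices $\sum_i\lambda_ia_ib_i^T$ with $\|b_i\|\le1$, the minimax variance is exactly $v(s)$, even against arbitrary estimators of expected rank $s$.

**Relation to Prior Work.** The orthogonal case is well understood. Barnes et al. [2], extending Fearnhead and Clifford [3], found the optimal unbiased sparsification in coordinates for separable and permutation-invariant losses. They left open the squared Mahalanobis loss, which is our problem for linearly independent atoms. We address that question in minimax form. For a single known matrix, the optimal unbiased low-rank approximation was found by Benzing et al. [4]; see also [5, 6]. Liu [7] treats matrix-valued second-moment bounds. These low-rank estimators choose their own atoms, whereas ours must use the given ones.

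For non-orthogonal atoms, the strongest general guarantee we know is the protected sparsification theorem of Wang and Li [8]. Section 4 shows that, with one more atom in expectation, our variance bound is never worse than the one their theorem gives, and can be better by an arbitrary factor. Their theorem has features that ours lacks: it preserves signs and prescribed linear statistics.

The formula for the mean of a determinantal projection is due to Dereziński and coauthors [9, 10], and its fixed-size form appears in [11]. Determinantal samples have been used with Horvitz–Thompson weights [12] and for kernel quadrature [13]. Debiasing a random projection appears in gradient sketching [14]. Our lower bounds use Nesterov's $\pi/2$ theorem [15], the Gaussian rounding behind it, and a regularized form of Lewis's determinant argument [16]. What is new here is the optimized sparsifier, its comparison with earlier schemes, and its optimality.

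## 2 Problem Setup

Let $a_1,\dots,a_n$ be unit vectors spanning $V=\mathbb R^r$. Let $A$ be the matrix with these columns, and let $G=A^TA$. We fix $g=A\lambda$ with every $\lambda_i\neq0$. For $S\subseteq[n]$, write $V_S$ for the span of the atoms in $S$, $P_S$ for the orthogonal projection onto $V_S$, and $G_S$ for the principal submatrix, with $\det G_\emptyset=1$.

A *sparsification* of $x\in V$ with budget $s$ is a random pair $(S,\hat x)$ such that
$$\hat x\in V_S,\qquad \mathbb E[\hat x]=x,\qquad \mathbb E|S|\le s.$$
Its variance is $\mathbb E\|\hat x-x\|^2$. Let $\mathrm{OPT}(x,s)$ be the infimum of this variance over all sparsifications.

Atomo has variance $\sum_i\lambda_i^2(1/p_i-1)$. Substituting $d_i=1/p_i-1$, its optimum becomes
$$v_{\rm At}(s)=\min\Big\{\sum_i d_i\lambda_i^2:\ d\ge0,\ \sum_i\frac1{1+d_i}\le s\Big\}.\tag{1}$$
By [1, Theorem 5], $v_{\rm At}(s)\ge\|\lambda\|_1^2/s-\|\lambda\|_2^2$, with equality if and only if $s\le\|\lambda\|_1/\|\lambda\|_\infty$.

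Matching $\mathrm{OPT}$ on every individual input is computationally hard. The least budget permitting zero variance is the size of the sparsest solution of $Az=g$. This cannot be approximated within any polylogarithmic factor in polynomial time, unless NP has quasi-polynomial time algorithms [17]. We therefore compare schemes on families built from the vectors
$$g_\epsilon=\sum_i\epsilon_i\lambda_ia_i,\qquad \epsilon\in\{\pm1\}^n.$$
A family of sparsifications of the $g_\epsilon$ is *sign-oblivious* if the law of $S$ does not depend on $\epsilon$. The output coefficients may depend on $\epsilon$ in any way. Atomo is sign-oblivious.

## 3 Det-Atomo: Determinantal Sampling and Sparsification

For $d\in[0,\infty)^n$, let $D=\operatorname{diag}(d)$ and define
$$K(d)=A(G+D)^+A^T,\qquad \kappa(d)=\operatorname{tr}K(d),$$
where $+$ denotes the pseudoinverse. The range of $A^T$ lies in that of $G+D$, so
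$$\langle y,K(d)y\rangle=\max_{z\in\mathbb R^n}\big\{2\langle y,Az\rangle-\|Az\|^2-z^TDz\big\}.\tag{2}$$
For $P\succ0$ on $V$, put $R(P)=A^T(P^{-1}-I)A$. Proofs of the results below are in the appendices.

**Lemma 1.** *For $P\succ0$, we have $K(d)\preceq P$ if and only if $R(P)\preceq D$. Moreover, $0\prec K(d)\preceq I$, the function $\kappa$ is convex and lower semicontinuous, and $\kappa(d/t)\le t\kappa(d)$ for $t\ge1$.*

We sample from the distribution
$$\Pr(S)=\frac{\det(G_S)\prod_{i\notin S}d_i}{\det(G+D)}.\tag{3}$$
This is the Bernoulli law with $p_i=1/(1+d_i)$, reweighted by the squared volume of the selected atoms.

The denominator is positive when the atoms with $d_i=0$ are linearly independent. If they are not, we first delete all but a maximal independent subset of them, and apply (3) to the remaining atoms. By (2), this deletion does not change $K(d)$.

**Lemma 2.** *Let $S$ have law (3) and let $K=K(d)$. Then $\mathbb E[P_S]=K$ and $\mathbb E|S|=\kappa(d)$. For every $x=Az$, the estimator $\hat x=P_SK^{-1}x$ is unbiased, and*
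$$\mathbb E\|\hat x-x\|^2=z^TR(K)z\le\sum_id_iz_i^2.$$

The variance bound is the objective in (1), but the expected number of atoms is now $\kappa(d)$. This leads to the program
$$v(s)=\min\Big\{\sum_id_i\lambda_i^2:\ d\ge0,\ \kappa(d)\le s\Big\}.\tag{4}$$
The feasible set is closed and nonempty for every $s>0$, and the objective is coercive on it, so the minimum is attained. The function $v$ is nonincreasing and vanishes for $s\ge r$. By Lemma 1, $v(ts)\le v(s)/t$ for $t\ge1$.

> **Algorithm 1: Det-Atomo**
>
> **Input:** a decomposition $g=A\lambda$ and a budget $s$.
>
> 1. Find $d$ solving (4).
> 2. Draw $S$ from (3).
>
> **Output:** $\hat g=P_SK(d)^{-1}g$.

Step 1 is a semidefinite program. Indeed, by (2), $\kappa(d)\le s$ holds exactly when some symmetric $P$ satisfies
$$\begin{pmatrix}P&A\\A^T&G+D\end{pmatrix}\succeq0,\qquad\operatorname{tr}P\le s.$$
Solving it approximately introduces no bias, since Lemma 2 holds for every $d$. Step 2 takes polynomial time by the determinantal sampling algorithm of [18].

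The next lemma compares the constraints in (1) and (4).

**Lemma 3.** *We have $\kappa(d)\le\sum_i1/(1+d_i)$. The inequality is strict if $d_i>0$ and $\langle a_i,a_j\rangle\ne0$ for some $i\ne j$.*

For the lower bounds we need two ways of finding hard inputs. The first is dual to (4). Let $\mathcal P_s=\{P:0\prec P\preceq I,\ \operatorname{tr}P\le s\}$.

**Lemma 4.** *There is a matrix $C\succeq0$ with $C_{ii}=\lambda_i^2$ such that $\operatorname{tr}(CR(P))\ge v(s)$ for all $P\in\mathcal P_s$.*

The second gives a contraction of $V$ under which every $g_\epsilon$ is short while the atoms retain a large total length.

**Lemma 5.** *For every $u>0$ there is $d>0$ with $\sum_id_i\lambda_i^2=u$ such that $H=I-K(d)$ satisfies $0\prec H\preceq I$ and*
$$\max_\epsilon\|H^{1/2}g_\epsilon\|^2\le u,\qquad\sum_i|\lambda_i|\,\|H^{1/2}a_i\|=\sqrt{\kappa(d)\,u}.$$

These lemmas lead to our main theorem.

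**Theorem 6.** *Let $g=\sum_i\lambda_ia_i$ be any atomic decomposition and let $0<s\le n$.*

1. *Algorithm 1 is a sign-oblivious sparsification with budget $s$ and variance at most $v(s)$. We have $v(s)\le v_{\rm At}(s)$. The inequality is strict if Atomo assigns $p_i<1$ to an atom that is not orthogonal to all the others.*
2. *There is a sign-oblivious sparsification with variance at most $v(s)$ and $|S|\le\lceil s\rceil+1$ almost surely.*
3. *Every sign-oblivious family with budget $s$ has variance at least $\frac2\pi v(s)$ at some $g_\epsilon$.*
4. *Suppose $s\ge1$ and let $s'=13s\ln(6n/s)$. For every $x\in V$ and $\delta>0$,*
$$\max_\epsilon\ \mathrm{OPT}(x+\delta g_\epsilon,s)\ge\delta^2v(s').$$

Taking $x=0$ and $\delta=1$ gives
$$v(s')\le\max_\epsilon\mathrm{OPT}(g_\epsilon,s)\le v(s).$$

Taking $x=g$ and $\delta=1/2$ gives a local statement. Let
$$\mathcal B=\{Az:\ |z_i-\lambda_i|\le|\lambda_i|/2\ \text{for all }i\}.$$
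The coefficients in this neighborhood have the same signs as $\lambda$. Solve (4) once with budget $9s'$. By Lemma 2, the resulting sampler has variance at most
$$\tfrac94v(9s')\le\tfrac14v(s')\le\sup_{y\in\mathcal B}\mathrm{OPT}(y,s)$$
throughout $\mathcal B$. Thus, around every input, Det-Atomo matches the worst-case variance of the best unbiased scheme after a logarithmic increase in budget.

Appendix C shows that the constant $2/\pi$ and the order of $s'$ cannot be improved.

## 4 Relation to Atomo and Protected Sparsification

A particular feasible point of (4) gives a closed-form bound. Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $M=\sum_i|\lambda_i|a_ia_i^T$, padded with zeros, and let $T_k=\sum_{l>k}\mu_l$.

**Theorem 7.** *For every integer $k$ with $0\le k<s\le n$,*
$$v(s)\le\|\lambda\|_1T_k\Big(\frac1{s-k}-\frac1{n-k}\Big).$$

### 4.1 Atomo

For orthonormal atoms, (3) is a product law and $K=\sum_ip_ia_ia_i^T$. Algorithm 1 is then exactly Atomo.

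For two atoms with inner product $\rho$, take $\lambda=(1,1)$ and $s=1$. By symmetry and convexity we may take $d_1=d_2$, and the constraint becomes $d_1^2\ge1-\rho^2$. Hence $v(1)=2\sqrt{1-\rho^2}$, whereas $v_{\rm At}(1)=2$.

The dependence on $s$ can also change. Consider Gaussian bumps with centers $t_i\in[-1,1]$, so that $G_{ij}=e^{-(t_i-t_j)^2/2}$. Up to isometry, $a_i=(e^{-t_i^2/2}t_i^l/\sqrt{l!})_{l\ge0}$. The coordinates with $l\ge k$ have total squared length at most $1/k!$, so $T_k\le\|\lambda\|_1/k!$. For $\lambda_i=1/n$ and integer $s$, Theorem 7 gives
$$v(s)\le\frac1{(s-1)!},\qquad\text{while}\qquad v_{\rm At}(s)=\frac1s-\frac1n.$$

### 4.2 Protected sparsification

Let $w\in\mathbb R^n$ be a positive probability vector with $j$ effective protected directions, and let $s$ be an integer with $j+1\le s<n$. Wang and Li [8, Theorem 1] construct an unbiased $s$-sparse estimator of $w$ with covariance at most $h\Gamma$, where
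$$h=\frac{n-s}{(s-j)(n-j-1)}.$$
Here $\Gamma\succeq0$ is $\operatorname{diag}(w)$ minus a positive semidefinite matrix of rank at most $j+1$.

Apply this with $w_i=|\lambda_i|/\|\lambda\|_1$ and the matrix $B$ with columns $\|\lambda\|_1\operatorname{sign}(\lambda_i)a_i$. Then $Bw=g$, and the resulting variance bound is $h\operatorname{tr}(B\Gamma B^T)$. Since $B\operatorname{diag}(w)B^T=\|\lambda\|_1M$, Weyl's inequalities and Theorem 7 with $k=j+1$ give
$$h\operatorname{tr}(B\Gamma B^T)\ \ge\ h\|\lambda\|_1T_{j+1}\ \ge\ v(s+1).\tag{5}$$
This holds for every choice of protected statistics.

The gap can be arbitrarily large. Let $2\le s\le L/2$ and $W\ge1$. Take $L$ copies of $e_0$ with coefficients $W/L$, and take $e_1,\dots,e_L$ with coefficients $1/L$.

- Atomo has variance at least $W^2/(2s)$.
- The middle term of (5) exceeds $W/(3s)$ for every $j$, because $h\ge3/(4s)$ and $T_{j+1}\ge1/2$.
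- We have $v(s)\le3/s$. To see this, take $d_i=L/(W^2s)$ on the copies and $d_i=L/(s-1)-1$ elsewhere, which gives $\kappa(d)<s$.

By continuity in $G$, these bounds persist after a small perturbation that makes the atoms linearly independent.

## 5 Sparsifying Sums of Rank-one Matrices

The gradient of a linear layer on a mini-batch is a sum of outer products,
$$X=\sum_{i=1}^n\lambda_ia_ib_i^T,\qquad b_i\in\mathbb R^m,\quad\|b_i\|\le1.\tag{6}$$
Spectral-Atomo [1] sparsifies the singular value decomposition of $X$. Det-Atomo can instead select among the $a_i$, without seeing the $b_i$, and return $\hat X=P_SK(d)^{-1}X$. This has the form $\sum_{i\in S}a_ic_i^T$. In this setting our upper and lower bounds coincide.

**Theorem 8.** *Let $s>0$ and let $d$ solve (4).*

1. *For every $X$ of the form (6), $\hat X$ is unbiased and $\mathbb E\|\hat X-X\|_F^2\le v(s)$. Spectral-Atomo with budget $s$ satisfies the same bound.*
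2. *If $m\ge r$, there is an $X$ of the form (6) such that every random matrix $Y$ with $\mathbb E[Y]=X$ and $\mathbb E[\operatorname{rank}Y]\le s$ has $\mathbb E\|Y-X\|_F^2\ge v(s)$.*

So for every choice of atoms and magnitudes, the two methods have the same worst-case variance $v(s)$, and no unbiased estimator of expected rank $s$ does better. Spectral-Atomo can have smaller variance on an individual $X$. On the other hand, it sends up to $s(r+m)$ numbers on average. If the receiver knows the atoms, Det-Atomo sends at most $sm$ numbers on average, together with the set $S$.

## 6 Conclusion

Replacing the cost $\sum_i1/(1+d_i)$ in Atomo's program by $\kappa(d)$ gives a smaller variance that is still attainable. The new value is exactly minimax for vector coefficients, within $\pi/2$ of minimax for sign-oblivious schemes, and locally minimax against all schemes up to a logarithmic factor in the budget.

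Det-Atomo costs more to compute than Atomo, and we make no claim about training time. It remains open whether an efficient scheme that uses the signs can come within a constant factor of the minimax budget for every decomposition.

## A Proof of results

### A.1 Proof of Lemma 1

Consider the quadratic form
$$\langle y,Py\rangle-2\langle y,Az\rangle+z^T(G+D)z.$$
Its minimum over $z$ is $\langle y,(P-K(d))y\rangle$ by (2). Its minimum over $y$ is $z^T(D-R(P))z$. Each of the two matrix inequalities is therefore equivalent to nonnegativity of the form.

The maximum in (2) is at most $\|y\|^2$. It is positive for $y\ne0$, because $A^Ty\ne0$. It is also a supremum of affine functions of $d$. Summing over an orthonormal basis shows that $\kappa$ is convex and lower semicontinuous.

Finally, $G+D/t\succeq(G+D)/t$ for $t\ge1$. Inserting this into (2) gives $K(d/t)\preceq tK(d)$. ∎

### A.2 Proof of Lemma 2

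We prove a generating-function identity that is also needed for the hard budget. After the deletion described in Section 3, we have $G+D\succ0$. For any square matrix $B$, multilinearity of the determinant gives
$$\det(B+D)=\sum_S\det(B_S)\prod_{i\notin S}d_i.\tag{7}$$
Taking $B=tG$ with $t>0$ shows that (3) is a probability distribution and that
$$\mathbb E[t^{|S|}]=\frac{\det(tG+D)}{\det(G+D)}=\det(I+(t-1)K).\tag{8}$$

Next apply (7) to the Gram matrix of $\sqrt t\,a_1,\dots,\sqrt t\,a_n,y$, with $d_{n+1}=0$. Taking Schur complements on both sides gives
$$\det(tG+D)\big(\|y\|^2-t\langle y,A(tG+D)^{-1}A^Ty\rangle\big)=\sum_St^{|S|}\det(G_S)\|y-P_Sy\|^2\prod_{i\notin S}d_i.$$
Sets of dependent atoms contribute zero. The identity
$$(tG+D)(G+D)^{-1}A^T=A^T(I+(t-1)K)$$
implies $A(tG+D)^{-1}A^T=K(I+(t-1)K)^{-1}$. Since $y$ is arbitrary, we obtain
$$\mathbb E[t^{|S|}P_S]=\det(I+(t-1)K)\cdot tK(I+(t-1)K)^{-1}.\tag{9}$$

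At $t=1$ this reads $\mathbb E[P_S]=K$. The selected atoms are linearly independent almost surely, so $\mathbb E|S|=\operatorname{tr}K$. Moreover,
$$\mathbb E[\hat x]=x,\qquad\mathbb E\|\hat x\|^2=\langle K^{-1}x,\mathbb E[P_S]K^{-1}x\rangle=\langle x,K^{-1}x\rangle.$$
Thus the variance is $z^TR(K)z$. Lemma 1, applied to the original atoms with $P=K$, gives $R(K)\preceq D$. ∎

To justify the use of [18], note that (7) and Jacobi's identity give
$$\Pr(T\cap S=\emptyset)=\det\big((D^{1/2}(G+D)^{-1}D^{1/2})_T\big).$$
The complement of $S$ is therefore a determinantal process with an explicit symmetric kernel.

### A.3 Proof of Lemma 3

If $G+D\succ0$, then
$$\kappa(d)=\operatorname{tr}\big((G+D)^{-1}G\big)=\sum_i\big(1-d_i[(G+D)^{-1}]_{ii}\big).$$
The Schur complement formula gives $[(G+D)^{-1}]_{ii}\ge1/(1+d_i)$, with equality exactly when $G_{ij}=0$ for all $j\ne i$. This proves both claims.

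If $G+D$ is singular, the deletion step removes at least one atom with $d_i=0$. This preserves $\kappa(d)$ and lowers $\sum_i1/(1+d_i)$ by at least 1. Applying the first case to the remaining atoms gives strict inequality. ∎

### A.4 Proof of Lemma 4

Let $\mathcal C=\{C\succeq0:C_{ii}=\lambda_i^2\}$ and fix $P\in\mathcal P_s$. Semidefinite duality gives
$$\max_{C\in\mathcal C}\operatorname{tr}(CR(P))=\min\Big\{\sum_id_i\lambda_i^2:\ D\succeq R(P)\Big\},$$
since both programs are strictly feasible. Any feasible $d$ on the right is nonnegative, because $R(P)\succeq0$. By Lemma 1 it also has $\kappa(d)\le\operatorname{tr}P\le s$. The common value is therefore at least $v(s)$.

The function $\operatorname{tr}(CR(P))$ is linear in $C$ on the compact convex set $\mathcal C$. It is continuous and convex in $P$ on the convex set $\mathcal P_s$. Sion's minimax theorem [19] gives
$$\max_{C\in\mathcal C}\inf_{P\in\mathcal P_s}\operatorname{tr}(CR(P))=\inf_{P\in\mathcal P_s}\max_{C\in\mathcal C}\operatorname{tr}(CR(P))\ge v(s).\qquad∎$$

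### A.5 Proof of Theorem 6, parts 1–3

**Part 1.** Program (4) does not involve the signs, so the first assertion follows from Lemma 2. Let $d$ solve (1). By Lemma 3, $\kappa(d)\le s$. By Lemma 1, the vector $(\kappa(d)/s)\,d$ is feasible in (4). Hence
$$v(s)\le\frac{\kappa(d)}s\,v_{\rm At}(s).$$
Under the stated condition $v_{\rm At}(s)>0$, and Lemma 3 gives $\kappa(d)<s$.

**Part 2.** Let $k=\lceil s\rceil+1$. If $k\ge r$, represent $g$ exactly in a fixed basis of atoms. Otherwise let $d$ solve (4), and let $\theta_1,\dots,\theta_r\in(0,1]$ be the eigenvalues of $K=K(d)$.

Let $N$ be a sum of independent Bernoulli variables with means $\theta_j$, and let $N_j$ omit the $j$th term. By (8), $|S|$ has the law of $N$. Fewer than $k$ of the $\theta_j$ equal 1, and $k<r$, so $\Pr(N=k)>0$.

Put $K_k=\mathbb E[P_S\mid|S|=k]$. Comparing coefficients of $t^k$ in (9), we see that $K_k$ is diagonal in an eigenbasis of $K$, with entries
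$$\frac{\theta_j\Pr(N_j=k-1)}{\theta_j\Pr(N_j=k-1)+(1-\theta_j)\Pr(N_j=k)}.$$

Darroch's theorem [20] states that a sum of independent Bernoulli variables with mean $\mu$ is unimodal, with its modes in $\{\lfloor\mu\rfloor,\lceil\mu\rceil\}$. Since $\mathbb E[N_j]\le s\le k-1$, it gives $\Pr(N_j=k)\le\Pr(N_j=k-1)$. Hence $K_k\succeq K$.

Now draw $S$ from (3) conditioned on $|S|=k$, and output $P_SK_k^{-1}g$. This is unbiased, with variance
$$\lambda^TR(K_k)\lambda\le\lambda^TR(K)\lambda\le v(s).$$

**Part 3.** Let $P=\mathbb E[P_S]$, which does not depend on $\epsilon$. If $Py=0$, then $y\perp V_S$ almost surely, and unbiasedness gives $y\perp g_\epsilon$ for every $\epsilon$. These vectors span $V$, so $y=0$. Thus $P\in\mathcal P_s$.

If the estimator $\hat g_\epsilon$ has finite variance, then
$$0\le\mathbb E\|\hat g_\epsilon-P_SP^{-1}g_\epsilon\|^2=\mathbb E\|\hat g_\epsilon\|^2-\langle g_\epsilon,P^{-1}g_\epsilon\rangle.$$
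Its variance is therefore at least $\epsilon^TB\epsilon$, where $B=\Lambda R(P)\Lambda\succeq0$ and $\Lambda=\operatorname{diag}(\lambda)$.

Nesterov's theorem [15] states that $\max_\epsilon\epsilon^TB\epsilon\ge\frac2\pi\operatorname{tr}(BC')$ whenever $B,C'\succeq0$ and $C'$ has unit diagonal. Take $C'=\Lambda^{-1}C\Lambda^{-1}$, with $C$ from Lemma 4. ∎

### A.6 Proof of Theorem 7

If $T_k=0$ or $s=n$, then $s\ge r$ and $v(s)=0$. Otherwise set
$$t=T_k\Big(\frac1{s-k}-\frac1{n-k}\Big)>0,\qquad d_i=\frac t{|\lambda_i|}.$$
Then $AD^{-1}A^T=M/t$, and the Woodbury identity gives $K(d)=M(M+tI)^{-1}$. By concavity of $\mu\mapsto\mu/(\mu+t)$,
$$\kappa(d)\le k+\sum_{l=k+1}^n\frac{\mu_l}{\mu_l+t}\le k+\frac{T_k}{T_k/(n-k)+t}=s.$$
The objective value is $\sum_id_i\lambda_i^2=t\|\lambda\|_1$. ∎

### A.7 Proof of Theorem 8

**Part 1.** Let $K=K(d)$. Applying Lemma 2 to each column gives unbiasedness and
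$$\mathbb E\|\hat X-X\|_F^2=\operatorname{tr}\big(X^T(K^{-1}-I)X\big)\le\sum_id_i\lambda_i^2\|b_i\|^2\le v(s).$$
Let $\sigma_j$ and $u_j$ be the nonzero singular values and the corresponding left singular vectors of $X$. The numbers $p_j=\langle u_j,Ku_j\rangle$ lie in $(0,1]$ and sum to at most $s$. Since $\langle u_j,K^{-1}u_j\rangle\ge1/p_j$, the trace above is at least $\sum_j\sigma_j^2(1/p_j-1)$. This is at least the variance of Spectral-Atomo.

**Part 2.** Write the matrix from Lemma 4 as $C=ZZ^T$ with $Z\in\mathbb R^{n\times n}$. Choose $Q\in\mathbb R^{n\times r}$ with orthonormal columns whose span contains the row space of $AZ$. Let $X=AZQ$, padded with zero columns if $m>r$. Row $i$ of $ZQ$ has norm at most $|\lambda_i|$, so $X$ has the form (6). Also $XX^T=ACA^T$.

Let $Y$ be as in the statement, with finite variance, and let $\Pi$ be the projection onto its column space. For $0<\eta<1$, put
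$$P=(1-\eta)\mathbb E[\Pi]+\eta\min(1,s/r)I\in\mathcal P_s.$$
Expand $0\le\mathbb E\|Y-(1-\eta)\Pi P^{-1}X\|_F^2$ and use $(1-\eta)\mathbb E[\Pi]\preceq P$. This gives
$$\mathbb E\|Y\|_F^2\ge(1-\eta)\operatorname{tr}(X^TP^{-1}X)=(1-\eta)\big(\operatorname{tr}(CR(P))+\|X\|_F^2\big).$$
By Lemma 4 the right side is at least $(1-\eta)(v(s)+\|X\|_F^2)$. Let $\eta\to0$. ∎

## B The general lower bound via the KKT conditions

### B.1 Proof of Lemma 5

Minimize $F(d)=\ln\det(I+AD^{-1}A^T)$ over $d>0$ with $\sum_id_i\lambda_i^2=u$. This set is bounded, and $F(d)\ge\ln(1+1/d_i)$ for each $i$, so a minimizer exists. By the Woodbury identity,
$$H=I-K(d)=(I+AD^{-1}A^T)^{-1},$$
so $0\prec H\preceq I$.

We have $\partial F/\partial d_i=-\langle a_i,Ha_i\rangle/d_i^2$. The KKT conditions therefore give $\nu>0$ such that
$$\langle a_i,Ha_i\rangle=\nu d_i^2\lambda_i^2\qquad\text{for all }i.$$
It follows that
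$$\kappa(d)=\operatorname{tr}(HAD^{-1}A^T)=\sum_i\frac{\langle a_i,Ha_i\rangle}{d_i}=\nu u,$$
and hence $\sum_i|\lambda_i|\,\|H^{1/2}a_i\|=\sqrt\nu\,u=\sqrt{\kappa(d)u}$.

Finally, take $y=Az$ in (2) and evaluate the objective at $z$. This gives $\|H^{1/2}Az\|^2\le z^TDz$. With $z_i=\epsilon_i\lambda_i$ the right side equals $u$. ∎

### B.2 Proof of Theorem 6, part 4

Since $\mathrm{OPT}(\delta y,s)=\delta^2\mathrm{OPT}(y,s)$ and $x$ is arbitrary, we may assume $\delta=1$. Fix any $u>\max_\epsilon\mathrm{OPT}(x+g_\epsilon,s)$. For each $\epsilon$, choose a sparsification of $x+g_\epsilon$ with budget $s$ and variance at most $u$. Take $d$ and $H$ from Lemma 5. We will show that $\kappa(d)\le s'$.

Let $\gamma$ be a standard Gaussian vector in $V$ and set
$$\epsilon_i=\operatorname{sign}\big(\lambda_i\langle H^{1/2}a_i,\gamma\rangle\big).$$
Run the sparsification chosen for $\epsilon$ with fresh randomness, obtaining $(S,\hat y)$. Put $Y=H^{1/2}(\hat y-x)$. Then $\mathbb E[Y\mid\gamma]=H^{1/2}g_\epsilon$, so Lemma 5 gives
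$$\mathbb E\langle Y,\gamma\rangle=\sum_i|\lambda_i|\,\mathbb E|\langle H^{1/2}a_i,\gamma\rangle|=\sqrt{2\kappa(d)u/\pi}$$
and
$$\mathbb E\|Y\|^2\le\mathbb E\|H^{1/2}g_\epsilon\|^2+u\le2u.$$

For $T\subseteq[n]$, let $\Pi_T$ be the orthogonal projection onto $H^{1/2}(V_T+\mathbb Rx)$. Since $Y=\Pi_SY$, the Cauchy–Schwarz inequality gives $2\kappa(d)u/\pi\le2u\,\mathbb E\|\Pi_S\gamma\|^2$. That is,
$$\kappa(d)\le\pi\,\mathbb E\|\Pi_S\gamma\|^2.\tag{10}$$

The set $S$ depends on $\gamma$, so we bound the right side by summing over all sets. For fixed $T$, the rank of $\Pi_T$ is at most $|T|+1$. Hence $\mathbb E\exp(\|\Pi_T\gamma\|^2/4)\le2^{(|T|+1)/2}$. With $q=s/(\sqrt2\,n)<1$, Jensen's inequality gives
$$\tfrac14\mathbb E\|\Pi_S\gamma\|^2+\mathbb E|S|\ln q\le\ln\sum_Tq^{|T|}2^{(|T|+1)/2}=\ln\sqrt2+n\ln(1+s/n).$$
Using $\mathbb E|S|\le s$ and $s\ge1$, we find
$$\tfrac14\mathbb E\|\Pi_S\gamma\|^2\le s\ln(\sqrt2\,n/s)+\ln\sqrt2+s\le s\ln(2en/s).$$

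By (10), $\kappa(d)\le4\pi s\ln(2en/s)\le s'$. So $d$ is feasible in (4) with budget $s'$, and $v(s')\le u$. Letting $u$ decrease to $\max_\epsilon\mathrm{OPT}(x+g_\epsilon,s)$ completes the proof. ∎

## C Tightness of the lower bounds

Write $\|X\|_*$ for the nuclear norm. Part 1 of Theorem 8, together with the bound on Atomo's variance recalled in Section 2, shows that every $X$ of the form (6) satisfies
$$v(s)\ge\|X\|_*^2/s-\|X\|_F^2.\tag{11}$$

**The constant $2/\pi$.** Draw the atoms independently and uniformly from the unit sphere of $\mathbb R^r$. Take $\lambda_i=1/n$ and $s=1$, so that $M=\frac1n\sum_ia_ia_i^T$.

Choose a uniformly random singleton $S$ and output $P_SM^{-1}g_\epsilon$. This is a sign-oblivious sparsification, with variance at most
$$\|M^{-1}\|\,\|g_\epsilon\|^2\le\|M^{-1}\|\Big(\max_{\|y\|=1}\frac1n\sum_i|\langle a_i,y\rangle|\Big)^2.$$
As $n\to\infty$, the uniform law of large numbers shows that the right side tends almost surely to $r(\mathbb E|\langle a_1,e_1\rangle|)^2$. This tends to $2/\pi$ as $r\to\infty$.

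On the other hand, (11) with $X=M$ gives $v(1)\ge1-\|M\|_F^2$, which tends to $1-1/r$. Hence no constant larger than $2/\pi$ is valid in part 3 of Theorem 6.

**The logarithm.** Fix positive integers $s$ and $k$, and let $V$ be the orthogonal sum of $s$ copies of $\mathbb R^k$. In each copy, take the standard basis with coefficients 1. Add a $\frac12$-net of the unit sphere, of size at most $5^k$, with small positive coefficients. Choose these small enough that each block of every $g_\epsilon$ has squared norm at most $2k$. Then $k<n/s\le6^k$.

Every unit vector has inner product at least $7/8$ with some net point. The convex hull of the net therefore contains the ball of radius $7/8$. Thus any $y\in\mathbb R^k$ is the mean of a one-atom estimator of norm $\frac87\|y\|$, whose variance is $\frac{15}{49}\|y\|^2$. Using one atom per block gives
$$\max_\epsilon\mathrm{OPT}(g_\epsilon,s)\le\tfrac{30}{49}sk<sk.$$

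Now take $b_i=a_i$ on the basis atoms and $b_i=0$ on the net, so that $X=I_{sk}$. By (11), $v(sk/2)\ge sk$. Since $\frac14\ln(n/s)\le k/2$, we conclude that
$$\max_\epsilon\mathrm{OPT}(g_\epsilon,s)<v\big(\tfrac14s\ln(n/s)\big).$$
As $s$ is arbitrary and $n/s$ can be arbitrarily large, the order of $s'$ in part 4 of Theorem 6 is best possible.
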